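# The Limit Points of Integrated Density-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated process in a Bayes Hilbert space is unbounded in the norm of that space. Viewed as a sequence of distributions on a compact interval, however, it must have weak limit points. We ask what they are. When the attractor space is rich enough, the limit points of an I(1) process are almost surely exactly the distributions with at most three atoms. For an I($d$) process with any real $d>1/2$, three is replaced by $\lfloor(2d+1)/(2d-1)\rfloor$. For $d<2$ we also find the exact asymptotic probability of being near a distribution with a given number of atoms, and show that the weights of the atoms are asymptotically uniform in the Aitchison geometry. The innovations need not be Gaussian or have a density, and the attractor space may be infinite dimensional.

## 1 Introduction

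Chang, Kim and Park (2016) proposed a unit root model for time series of probability densities. Beare (2017) observed that a stochastic trend cannot be added to a density without destroying nonnegativity, and Seo (2026) has extended this obstruction to general cones. Seo (2017) and Seo and Beare (2019) avoid it by placing the process in the Bayes Hilbert space of Egozcue et al. (2006), where shocks are added to the log-density. Seo, Xu and Shang (2026) use the same space to study fractional integration.

In this theory the long run is described by the attractor space: an I(1) process stays within a stationary distance of a translate of it. That distance is measured in the Bayes norm, and it does not tell us which distributions the process keeps returning to. If the densities describe earnings, for instance, which earnings distributions does the model say will recur? We are not aware of earlier work on this question.

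Our first aim is to answer it. Let $\mathcal L$ be the set of weak limit points of an I($d$) process, and put

$$m(d)=\left\lfloor\frac{2d+1}{2d-1}\right\rfloor .$$

Suppose the attractor space contains the centered polynomials of degree at most $2m(d)$. Under a moment condition, and a nonlattice condition if $d=1$, we show that almost surely

$$\mathcal L=\{\text{distributions supported on at most } m(d)\text{ points}\}.$$

Thus an I(1) density approaches every three-point distribution infinitely often, and has no other limit points. The number of atoms is two for $1<d\le 3/2$ and one for $d>3/2$. A version of the upper bound holds for every attractor space.

Our second aim is to say how often each configuration occurs. For $d<2$, the probability of being near a distribution with $k+1$ atoms has order $t^{-k(d-1/2)}$. After rescaling, the law of the density converges to a product measure. The factor governing the locations of the atoms depends only on the long-run covariance. The factor governing their weights is always the invariant measure of the simplex in the geometry of Aitchison (1982).

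Both results rest on a local limit theorem for nonlinear functionals of a linear process. If the sample space were finite, log-ratios of probabilities would be linear in the shocks. The number three would then come from the recurrence theorem of Chung and Fuchs (1951), and local limit theorems such as those of Stone (1965) and Fortune, Peligrad and Sang (2021) would be the relevant tools. Finite dimensional random walks play this role in Berk's (1966) example of a nonconvergent posterior and in Külske's (1997) study of disordered mean-field models.

On an interval the atoms can form anywhere, and the log-ratio of the masses of two regions is a nonlinear function of a possibly infinite dimensional sum. Moreover, three atoms is a borderline case, in which probabilities must be estimated to within constant factors. The closest results we know in a continuum concern times at which the KPZ fixed point has several maximizers (Corwin et al., 2023; Dauvergne, 2022). They use the exact solvability of that model.

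Section 2 sets out the model, and Section 3 proves the local limit theorem. Section 4 determines the limit points, and Section 5 treats the locations and weights of the atoms. Two coupling lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Densities and weak limits

Let $\lambda$ be the uniform measure on $K=[0,1]$. We give $C(K)$ the supremum norm $\|\cdot\|$ and $\mathbb R^k$ the maximum norm $|\cdot|$. Let $\mathcal P$ be the compact space of probability measures on $K$ with the weak topology. Let $\mathcal P_k$ be the closed subset of measures supported on at most $k$ points, with $\mathcal P_0=\emptyset$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

The map $\operatorname{clr}f=\log f-\int\log f\,d\lambda$ identifies the Bayes Hilbert space $B^2(\lambda)$ with the centered functions in $L^2(\lambda)$. We work with continuous clr images, which always correspond to proper densities. For $g\in C(K)$, let $F(g)\in\mathcal P$ have density proportional to $e^g$. Two elementary facts will be used.

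**(F1)** The density of $F(g+g')$ with respect to $F(g)$ lies between $e^{-2\|g'\|}$ and $e^{2\|g'\|}$. If $F(g_n)\to\mu$ and $g_n'\to g'$, then $F(g_n+g_n')$ converges to the normalization of $e^{g'}\mu$.

**(F2)** If $B$ is a neighborhood of the set of maximizers of $w\in C(K)$, there is $\eta>0$ such that $F(\beta w')(B)\to1$ as $\beta\to\infty$, uniformly over $\|w'-w\|\le2\eta$.

### 2.2 I($d$) processes in $B^2(\lambda)$

Let $(\varepsilon_t,t\in\mathbb Z)$ be iid in a separable Banach space, such as $B^2(\lambda)$ or $C(K)$. Let $N_0,N_1,\dots$ be bounded operators from this space to the centered functions in $C(K)$. Fix $d>1/2$, put $H=d-1/2$, and write $(1-z)^{-d}=\sum_j\pi_jz^j$. We study $f_t=F(Y_t)$, where

$$Y_t=\iota_t+\sum_{j=0}^{t-1}\pi_ju_{t-j},\qquad u_t=\sum_{j\ge0}N_j\varepsilon_{t-j}.\tag{2.1}$$

The initial terms $\iota_t\in C(K)$ and the innovations $(\varepsilon_s,s\le0)$ are measurable with respect to a $\sigma$-field $\mathcal F_0$ independent of $(\varepsilon_t,t\ge1)$. Taking $d=1$ and $\iota_t=\operatorname{clr}f_0$ gives the I(1) model of Seo (2017, Section 3.2). The following assumption is in force throughout.

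**Assumption (M).**

1. $E\varepsilon_0=0$, $E\|\varepsilon_0\|^2<\infty$, $\sum_jj\|N_j\|<\infty$, and $\|\iota_t\|=o(t^H)$ almost surely.
2. With $N=\sum_jN_j$, the function $X=N\varepsilon_0$ is not almost surely zero. For some $\alpha\in(0,1]$, its $\alpha$-Hölder norm satisfies $E\|X\|_\alpha^3<\infty$.

Let $V\subset C(K)$ be the closed linear span of the support of $X$. We call $V$ the *attractor space*. If $\varepsilon_0$ has positive definite covariance and $N$ has finite rank, then $V=\operatorname{ran}N$ is the clr image of the attractor space of Seo (2017). Some results need a nonlattice condition, which is a restriction only when $d=1$.

**Assumption (A).** If $d=1$, the differences of points in the support of $X$ generate a dense additive subgroup of $V$.

This holds, for example, when the support of $X$ is convex.

Put $\Psi_j=\sum_{l\le j}\pi_{j-l}N_l$ and $\sigma_t^2=\sum_{j<t}\pi_j^2$. The sequence $\pi_j$ is monotone and $\pi_j\sim j^{d-1}/\Gamma(d)$, so $\sigma_t\sim ct^H$. We may rewrite (2.1) as

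$$Y_t=b_t+S_t,\qquad S_t=\sum_{j<t}\Psi_j\varepsilon_{t-j},$$

where $b_t=\iota_t+\sum_{s=1}^t\pi_{t-s}u_s^-$ and $u_s^-=\sum_{l\ge s}N_l\varepsilon_{s-l}$. Since $E\sum_s\|u_s^-\|<\infty$, we have $\|b_t\|=o(\sigma_t)$ almost surely. In proofs we condition on $\mathcal F_0$ and treat $b_t$ as deterministic.

Let $\check N_j=-\sum_{l>j}N_l$, so that $\sum_j\|\check N_j\|<\infty$. Summation by parts gives $\Psi_j-\pi_jN=\sum_{l\le j}(\pi_{j-l}-\pi_{j-l-1})\check N_l$, with $\pi_{-1}=0$. Hence

$$\sum_{j<n}\|\Psi_j-\pi_jN\|\le C\max(1,n^{d-1}),\tag{2.2}$$

$$\|\Psi_j-\pi_jN\|\to0\quad\text{and}\quad\|\Psi_{j+1}-\Psi_j\|\to0\qquad\text{if }d<2.\tag{2.3}$$

### 2.3 The Gaussian limit

Let $W$ be the centered Gaussian element of $C(K)$ with the covariance of $X$. Lemma A.1 and (2.2) give

$$Y_t/\sigma_t\to_dW.\tag{2.4}$$

The support of $W$ is $V$, and its Cameron–Martin space $\mathcal H$ is a dense subspace of $V$ (Bogachev, 1998, Chapter 3). For linearly independent $h=(h_1,\dots,h_k)\in\mathcal H^k$, write $z\cdot h=\sum_lz_lh_l$. Expanding $W$ in an orthonormal basis of $\mathcal H$ whose first $k$ elements span the $h_l$ shows that, for some $\kappa>0$,

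$$W=_dW'+\kappa\zeta\cdot h,\tag{2.5}$$

where $\zeta\sim N(0,I_k)$ is independent of $W'$. We write $\gamma_\tau$ for the density of $N(0,\tau^2I_k)$.

## 3 A local limit theorem for nonlinear coordinates

A *coordinate of rank $k$* is a pair $(h,\Theta)$, where $h\in\mathcal H^k$ and $\Theta:C(K)\to\mathbb R^k$ is Lipschitz, such that

$$\Theta(g+z\cdot h)=\Theta(g)+z\tag{3.1}$$

and $\Theta_\infty(g)=\lim_{\beta\to\infty}\Theta(\beta g)/\beta$ exists for every $g$. Then the $h_l$ are linearly independent, and $\Theta_\infty$ is Lipschitz and also satisfies (3.1). The maps

$$\Pi g=g-\Theta(g)\cdot h,\qquad\Pi_\infty g=g-\Theta_\infty(g)\cdot h$$

are unchanged when $z\cdot h$ is added to $g$.

Suppose $W=_dU+\tau\zeta\cdot h$, with $\tau>0$ and $U$ independent of $\zeta\sim N(0,I_k)$. For bounded measurable $\psi$ and Borel $A\subset\mathbb R^k$,

$$E[\psi(\Pi_\infty W);\,\Theta_\infty(W)\in A]=\int_AE\big[\gamma_\tau(z-\Theta_\infty(U))\,\psi(\Pi_\infty U)\big]\,dz.\tag{3.2}$$

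The integrand is bounded and continuous in $z$. Its value at zero therefore does not depend on the decomposition, and defines a finite measure $Q$ on $C(K)$:

$$\int\psi\,dQ=E\big[\gamma_\tau(\Theta_\infty(U))\,\psi(\Pi_\infty U)\big].\tag{3.3}$$

Up to normalization, $Q$ is the law of $W$ given $\Theta_\infty(W)=0$. It has the same null sets as the law of $\Pi_\infty W$. Its support is therefore $\{w\in V:\Theta_\infty(w)=0\}$.

**Proposition 3.1.** *Let $(h,\Theta)$ be a coordinate of rank $k\ge1$, and let $r>0$.*

*(a) There is a constant $C$ such that $P(|\Theta(g+S_t)|\le r)\le C\sigma_t^{-k}$ for all $t\ge1$ and $g\in C(K)$.*

*(b) If $d<2$ and Assumption (A) holds, then*

$$\sigma_t^k\,P\big((\Theta(Y_t),\,\Pi Y_t/\sigma_t)\in\cdot\,\big)\longrightarrow dz\otimes Q$$

*weakly as finite measures on $\{|z|\le r\}\times C(K)$.*

*Proof.* We use Lindeberg's replacement method on blocks of geometrically growing length. The error made in one block is controlled by the anticoncentration supplied by the longer blocks.

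*Step 1: blocks.* For a finite set $J$ of lags put $\xi_J=\sum_{j\in J}\Psi_j\varepsilon_{t-j}$, whose law does not depend on $t$. Let $J_i=[4^i,2\cdot4^i)\cap\mathbb Z$ for $i\ge0$, and call all other lags *reserved*. Put $s_i^2=\sum_{j\in J_i}\pi_j^2$, so that $s_i\sim c4^{iH}$ and $\pi_j/s_i\le C2^{-i}$ on $J_i$. By Lemma A.1, (2.2) and (2.5), on an enlarged probability space we can write

$$\xi_{J_i}=s_iW_i'+\kappa s_i\zeta_i\cdot h+e_i,\qquad E\|e_i\|\le\delta_is_i,\qquad\sum_i\delta_i<\infty.$$

Each pair $(W_i',\zeta_i)$ is distributed as in (2.5). The triples $(W_i',\zeta_i,e_i)$ are independent of each other and of the remaining innovations.

Put $\tau_i^2=\kappa^2\sum_{l\le i}s_l^2$ and $q_i=\gamma_{\tau_i}$. The ratios $\tau_i/\tau_{i-1}$ lie in a compact subset of $(1,\infty)$. The formula for the normal density then gives, for each fixed $r'$,

$$q_{i-1}(z-y)+s_i|\nabla q_{i-1}(z-y)|\le Cq_i(z)\qquad(i\ge1,\ z\in\mathbb R^k,\ |y|\le r').\tag{3.4}$$

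We may assume $t\ge2$. Let $I$ be the largest $i$ with $J_i\subset[0,t)$, so that $c\sigma_t\le\tau_I\le C\sigma_t$. Put $R_i=\sum_{i<l\le I}\xi_{J_l}$.

*Step 2: replacing one block.* Fix a Lipschitz function $\psi:C(K)\to[0,1]$ and let $\chi(g)=\psi(\Pi g/\sigma_t)$. This function has Lipschitz constant at most $C/\sigma_t$ and is invariant under adding $z\cdot h$. Define

$$\Phi_i(g)=q_i(\Theta(g))\chi(g),\qquad M_i=\sup_gE\,q_i(\Theta(g+R_i)).$$

We claim that, for $1\le i\le I$ and all $g$,

$$\big|E\Phi_{i-1}(g+R_{i-1})-E\Phi_i(g+s_iW_i'+R_i)\big|\le C\delta_iM_i.\tag{3.5}$$

Let $g_\theta=g+s_iW_i'+\kappa s_i\zeta_i\cdot h+\theta e_i$ for $0\le\theta\le1$. The first expectation in (3.5) is $E\Phi_{i-1}(g_1+R_i)$. Integrating out $\zeta_i$ and using (3.1) shows that the second is $E\Phi_{i-1}(g_0+R_i)$.

The function $\theta\mapsto\Phi_{i-1}(g_\theta+R_i)$ is Lipschitz. By (3.4) and $s_i\le\sigma_t$, its derivative is bounded almost everywhere by

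$$Cs_i^{-1}\|e_i\|\,q_i(\Theta(g_\theta+R_i)).$$

Since $R_i$ is independent of $(g_\theta,e_i)$, this bound has expectation at most $C\delta_iM_i$. Integrating over $\theta$ proves (3.5).

Taking $\psi=1$ gives $M_{i-1}\le(1+C\delta_i)M_i$. Also $M_I\le C\tau_I^{-k}$. Since $\sum\delta_i<\infty$,

$$M_i\le C\sigma_t^{-k}\qquad(0\le i\le I).\tag{3.6}$$

The density $q_0$ is bounded below on bounded sets, so for each fixed $r'$,

$$\sup_gP(|\Theta(g+R_0)|\le r')\le C\sigma_t^{-k}.\tag{3.7}$$

As $S_t-R_0$ is independent of $R_0$, part (a) follows.

*Step 3: the smallest scales.* Let $\phi$ be a Lipschitz function on $\mathbb R^k$ supported in $\{|z|\le r'\}$, and put $\Phi(g)=\phi(\Theta(g))\chi(g)$. By the usual approximation of product continuity sets, (b) follows once we show that

$$\sigma_t^kE\Phi(Y_t)\to\int\phi\,dz\int\psi\,dQ.\tag{3.8}$$

Fix an integer $n\ge1$. The constants $C$ below do not depend on $n$. Lemma A.2 provides a finite set $J$ of reserved lags with

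$$\xi_J=\xi'+\tau_n\zeta\cdot h+e,\qquad E\min(1,\|e\|)\le1/n,$$

where $\zeta\sim N(0,I_k)$ is independent of $\xi'$. We take $(\xi',\zeta,e)$ independent of all variables attached to other lags. Let $t$ be so large that $J\subset[0,t)$ and $I>n$, and put $Y_t''=Y_t-\xi_J+\xi'$.

We have

$$|\Phi(g+e)-\Phi(g)|\le C\min(1,\|e\|)\big(1_{\{|\Theta(g+e)|\le r'\}}+1_{\{|\Theta(g)|\le r'\}}\big).$$

Apply (3.7) conditionally on all variables not attached to the blocks of $R_0$, and then integrate out $\zeta$. This gives

$$\big|E\Phi(Y_t)-E[(\phi*q_n)(\Theta(Y_t''))\chi(Y_t'')]\big|\le Cn^{-1}\sigma_t^{-k}.$$

By (3.4), $|\phi*q_n-q_n\int\phi|\le Cq_{n+1}/s_{n+1}$. We use this bound and then (3.5) for $i=n+1,\dots,I$, estimating each error by (3.6). The result is

$$\sigma_t^k\Big|E\Phi(Y_t)-E\Phi_I(Y_t')\int\phi\,dz\Big|\le C\Big(\frac1n+\frac1{s_{n+1}}+\sum_{i>n}\delta_i\Big),\tag{3.9}$$

where $Y_t'=Y_t''-R_n+\sum_{n<i\le I}s_iW_i'$.

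*Step 4: the limit.* By construction,

$$Y_t'+\kappa\sum_{n<i\le I}s_i\zeta_i\cdot h=Y_t-\xi_J+\xi'-\sum_{n<i\le I}e_i=Y_t+o_p(\sigma_t).$$

The two terms on the left are independent. By (2.4), $Y_t'/\sigma_t$ is tight. Every subsequence thus has a further subsequence along which $\tau_I/\sigma_t\to\tau>0$ and $Y_t'/\sigma_t\to_dU$, where $W=_dU+\tau\zeta\cdot h$ with $\zeta$ independent of $U$.

Since $\Theta$ is Lipschitz, $\Theta(\sigma_tg_t)/\sigma_t\to\Theta_\infty(g)$ whenever $g_t\to g$. Along the further subsequence, therefore,

$$\sigma_t^kE\Phi_I(Y_t')=E\big[\gamma_{\tau_I/\sigma_t}(\Theta(Y_t')/\sigma_t)\,\psi(\Pi Y_t'/\sigma_t)\big]\to\int\psi\,dQ$$

by (3.3). The limit does not depend on the subsequence. Letting $t\to\infty$ and then $n\to\infty$ in (3.9) proves (3.8). By (a) and dominated convergence, (3.8) also holds without conditioning on $\mathcal F_0$. ∎

## 4 Limit points of integrated densities

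Call points $x_0,\dots,x_k\in K$ *independent* if $v\mapsto(v(x_i)-v(x_0))_{i=1}^k$ maps $V$ onto $\mathbb R^k$. A single point is independent. Call a finite set *exposed* if it is the set of maximizers of some $w\in V$.

Suppose $V$ contains the centered polynomials of degree at most $n$. Then any $n+1$ distinct points are independent, by interpolation. Any nonempty set of at most $n/2$ points is exposed, by the centered version of $-\prod_i(x-x_i)^2$.

For disjoint closed intervals $B_0,\dots,B_k$, define $L:C(K)\to\mathbb R^k$ by

$$L_i(g)=\log\frac{F(g)(B_i)}{F(g)(B_0)},\qquad i=1,\dots,k.$$

The next lemma turns these log-ratios into a coordinate. Neighborhoods and interiors are taken relative to $K$.

**Lemma 4.1.** *Let $x_0,\dots,x_k$ be independent, with $k\ge1$, and let $y\in\mathbb R^k$. If the $B_i$ are sufficiently short neighborhoods of the $x_i$, there is a coordinate $(h,\Theta)$ of rank $k$ with the following properties.*

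*(a) $L(\Pi g)=y$, and $\frac12|\Theta(g)|\le|L(g)-y|\le\frac32|\Theta(g)|$.*

*(b) $\Theta_\infty(g)=0$ if and only if $g$ has the same maximum on every $B_i$.*

*(c) For $x'\in\prod_iB_i$, the matrix $D(x')$ with rows $h(x_i')-h(x_0')$, $1\le i\le k$, is invertible.*

*Proof.* As $\mathcal H$ is dense in $V$, we can choose $h\in\mathcal H^k$ with $D(x)=I_k$. For short intervals, $I_k-D(x')$ has operator norm at most $1/2$ on $\prod_iB_i$. This gives (c).

The Jacobian of $z\mapsto L(g+z\cdot h)$ is an average of the matrices $D(x')$. Hence

$$T_g(z)=z+L(g-z\cdot h)-y$$

is a contraction with constant $1/2$. Let $\Theta(g)$ be its fixed point. Then $L(\Pi g)=y$, and uniqueness gives (3.1). The bound $|T_g(z)-T_{g'}(z)|\le2\|g-g'\|$ shows that $\Theta$ is 4-Lipschitz. The rest of (a) follows from $|T_g(0)-\Theta(g)|\le\frac12|\Theta(g)|$.

As $\beta\to\infty$, $L_i(\beta g)/\beta$ tends to $L_i^\infty(g)=\max_{B_i}g-\max_{B_0}g$. So the $\frac12$-contractions $z\mapsto T_{\beta g}(\beta z)/\beta$ converge pointwise to $z\mapsto z+L^\infty(g-z\cdot h)$. Their fixed points $\Theta(\beta g)/\beta$ converge to the fixed point of the limit, which is zero exactly when $L^\infty(g)=0$. ∎

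We can now state the main result. Recall that $\mathcal L$ is the set of limit points of $(f_t)$ in $\mathcal P$, and note that $m(d)=1+\lfloor1/H\rfloor$.

**Proposition 4.1.** *Let $d>1/2$ and $m=m(d)$. The following hold almost surely.*

*(a) No member of $\mathcal L$ has $m+1$ independent points in its support.*

*(b) Under Assumption (A), $\mathcal L$ contains every distribution supported on an exposed set of at most $m$ independent points.*

*(c) If $V$ contains the centered polynomials of degree at most $m$, then $\mathcal L\subset\mathcal P_m$. If it contains those of degree at most $2m$ and Assumption (A) holds, then $\mathcal L=\mathcal P_m$.*

*Proof.* (a) Suppose the support of $\mu$ contains $m+1$ independent points. Apply Lemma 4.1 to them with $y=0$. For small $\delta>0$, the set

$$O=\{\nu\in\mathcal P:\nu(\operatorname{int}B_i)>\delta\text{ for all }i\}$$

is an open neighborhood of $\mu$. If $f_t\in O$, then $|\Theta(Y_t)|\le2\log(1/\delta)$. Proposition 3.1(a) gives $P(f_t\in O)\le Ct^{-mH}$, which is summable because $mH>1$. So $O\cap\mathcal L=\emptyset$ almost surely. Countably many such neighborhoods cover all the measures $\mu$ in question.

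(b) Since $\mathcal L$ is closed and $\mathcal P$ has a countable base, it is enough to treat a single measure $\mu=\sum_{i=0}^kp_i\delta_{x_i}$ with positive weights. Here $kH\le1$, and the $x_i$ are independent and are the maximizers of some $w\in V$. We fix a closed neighborhood $O$ of $\mu$ and show that $\mathcal L\cap O\ne\emptyset$ almost surely.

First let $k=0$. By (2.4), the event $\{\liminf_t\|Y_t/\sigma_t-w\|\le\eta\}$ has positive probability for every $\eta>0$. It is a tail event of $(\varepsilon_t,t\ge1)$, because $\|\Psi_t\|=o(\sigma_t)$. It therefore has probability one, and (F2) gives the claim.

Now let $k\ge1$, so that $d\le3/2$. Apply Lemma 4.1 with $y_i=\log(p_i/p_0)$. Choose the $B_i$ and $\delta>0$ so small that $F(g)\in O$ whenever $F(g)(\bigcup_iB_i)\ge1-\delta$ and $|L(g)-y|\le2\delta$. Take $\eta$ from (F2) for $B=\bigcup_iB_i$, and put

$$A_t=\{|\Theta(Y_t)|<\delta,\ \|\Pi Y_t/\sigma_t-w\|<\eta\}.$$

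For large $t$, the event $A_t$ implies $f_t\in O$. By Lemma 4.1(b), $w$ lies in the support of $Q$. Proposition 3.1(b) then gives

$$P(A_t)\ge ct^{-kH}\quad\text{for large }t.$$

Given the innovations up to time $s<t$, the function $Y_t$ is a known function plus a copy of $S_{t-s}$. Proposition 3.1(a) therefore gives

$$P(A_t)\le Ct^{-kH},\qquad P(A_s\cap A_t)\le Cs^{-kH}(t-s)^{-kH}.$$

Since $\sum_tt^{-kH}=\infty$, the inequality of Kochen and Stone (1964) applies:

$$P(A_t\text{ infinitely often})\ge\limsup_{T\to\infty}\frac{\big(\sum_{t\le T}P(A_t)\big)^2}{\sum_{s,t\le T}P(A_s\cap A_t)}>0.$$

Thus $P(\mathcal L\cap O\ne\emptyset)>0$.

By (2.3), permuting finitely many of $\varepsilon_1,\varepsilon_2,\dots$ changes $Y_t$ by a term tending to zero. By (F1), it leaves $\mathcal L$ unchanged. The Hewitt–Savage zero-one law now gives $P(\mathcal L\cap O\ne\emptyset)=1$.

(c) This follows from (a), (b) and the observations on polynomials at the start of this section. ∎

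**Remark 4.1.** If $\dim V\ge m(d)$, then $K$ contains $m(d)+1$ independent points. By (a), no limit point then has full support. In particular, an I(1) process with three or more stochastic trends has no positive density among its limit points, whatever the shape of the trends.

For I(1) processes with one or two trends, which include the empirical examples of Seo (2017), the attractor space does describe the limit set. The following result is essentially the recurrence of random walks in dimensions one and two. Write $\nu_t=\sum_{j\ge0}\check N_j\varepsilon_{t-j}$ for the stationary component.

**Proposition 4.2.** *Suppose $d=1$, $\iota_t=\operatorname{clr}f_0$, $\dim V\le2$, and Assumption (A) holds. Put $g_0=\operatorname{clr}f_0-\nu_0$. Then almost surely $\mathcal L$ is the closure of*

$$\{F(g_0+v+u):v\in V,\ u\text{ in the support of the law of }\nu_0\}.$$

*Proof.* Put $Z_t=\sum_{s=1}^tN\varepsilon_s$. The Beveridge–Nelson decomposition $Y_t=g_0+Z_t+\nu_t$ gives one inclusion. For the other, fix $v$, $u$ and $\eta>0$, let $k=\dim V$, and put

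$$A_t=\Big\{\|Z_t-v\|<\eta,\ \Big\|\sum_{j<t}\check N_j\varepsilon_{t-j}-u\Big\|<2\eta\Big\}.$$

Proposition 3.1 applies to the random walk $Z_t$, with $h$ a basis of $V$ and $\Theta$ linear.

The event $\|\sum_{j<n}\check N_j\varepsilon_{t-j}-u\|<\eta$ has probability bounded away from zero for large $n$. Condition on these $n$ innovations, and apply Proposition 3.1(b) and Fatou's lemma. This event and $\|Z_t-v\|<\eta$ then occur together with probability at least $(c+o(1))t^{-k/2}$, where $c$ does not depend on $n$.

Next apply Markov's inequality, and Proposition 3.1(a) conditionally on one innovation at a time. This gives

$$P\Big(\|Z_t-v\|<\eta,\ \sum_{n\le j<t}\|\check N_j\varepsilon_{t-j}\|\ge\eta\Big)\le Ct^{-k/2}\sum_{j\ge n}\|\check N_j\|.$$

Choosing $n$ large, we obtain $P(A_t)\ge ct^{-k/2}$ for large $t$. Since $b_t\to g_0$, the second moment and zero-one arguments of the previous proof show that $\liminf_t\|Y_t-g_0-v-u\|\le3\eta$ almost surely. Finally, let $\eta\downarrow0$ and let $(v,u)$ run through a countable dense set. ∎

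**Example 4.1 (A cointegrated AR(1) process).** Let $\mathbf P_n$ be the orthogonal projection of $L^2(\lambda)$ on the centered polynomials of degree at most $n$. Let the $\varepsilon_t$ be independent Brownian motions on $K$, centered to have integral zero. Starting from the uniform density, set

$$\operatorname{clr}f_t=\mathbf P_n\operatorname{clr}f_{t-1}+\varepsilon_t.$$

This process is I(1), with $V=\operatorname{ran}\mathbf P_n$ and $\nu_t=\varepsilon_t-\mathbf P_n\varepsilon_t$. The support of $\varepsilon_t$ consists of all centered continuous functions. Propositions 4.1 and 4.2 give, almost surely,

$$\mathcal L=\mathcal P\ \text{ if }n\in\{1,2\},\qquad\mathcal L\subset\mathcal P_3\ \text{ if }n\ge3,\qquad\mathcal L=\mathcal P_3\ \text{ if }n\ge6.$$

## 5 Locations and weights of the atoms

Let $\Delta_k=\{x\in K^{k+1}:x_0<\dots<x_k\}$. For $x\in\Delta_k$ and $y\in\mathbb R^k$, put

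$$\mu_{x,y}=\sum_{i=0}^kp_i\delta_{x_i},\qquad(p_0,\dots,p_k)\propto(1,e^{y_1},\dots,e^{y_k}).$$

This is a homeomorphism from $\Delta_k\times\mathbb R^k$ onto $\mathcal P_{k+1}\setminus\mathcal P_k$. In terms of the weights, Lebesgue measure is

$$dy=\frac{dp_1\cdots dp_k}{p_0p_1\cdots p_k}.$$

Up to a constant, it is the only Radon measure on the open simplex that is invariant under Aitchison's perturbation operation.

**Proposition 5.1.** *Let $k\ge0$, and suppose that any $k+2$ distinct points are independent. If $k\ge1$, suppose also that $d<2$ and Assumption (A) holds. Then there is a Radon measure $\rho_k$ on $\Delta_k$, depending only on the covariance of $X$, such that*

$$\sigma_t^k\,E\,G(f_t)\longrightarrow\int_{\Delta_k}\int_{\mathbb R^k}G(\mu_{x,y})\,dy\,\rho_k(dx)\tag{5.1}$$

*for every continuous $G:\mathcal P\to\mathbb R$ that vanishes on a neighborhood of $\mathcal P_k$. The support of $\rho_k$ contains every exposed $(k+1)$-tuple.*

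*Proof.* Let $k\ge1$. For $x\in\Delta_k$, apply Lemma 4.1 with $y=0$, and consider the open set

$$O_B=\{\nu\in\mathcal P:\nu(\operatorname{int}B_i)>0\text{ for all }i\}.$$

Suppose first that $G$ has compact support in $O_B$. Then $\Theta(g)$ is bounded on the set where $G(F(g))\ne0$.

We claim that $Q$-almost every $w$ has at most $k+1$ maximizers. Countably many boxes $\prod_{i=0}^{k+1}\operatorname{int}B_i'$ from Lemma 4.1 cover $\Delta_{k+1}$. If the claim failed, the coordinate $\Theta'$ of one of these boxes would satisfy $Q(\Theta_\infty'=0)>0$. Since $W=\Pi_\infty W+\Theta_\infty(W)\cdot h$, equation (3.2) would then give, for small $\delta$,

$$P(|\Theta_\infty'(W)|\le C\delta)\ge P\big(\Theta_\infty'(\Pi_\infty W)=0,\ |\Theta_\infty(W)|\le\delta\big)\ge c\delta^k.$$

But (3.2), applied to $\Theta'$, shows that $\Theta_\infty'(W)$ has a bounded density on $\mathbb R^{k+1}$. This contradiction proves the claim.

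Let $\mathcal W$ be the set of functions with exactly $k+1$ maximizers $x_0(w),\dots,x_k(w)$, one in the interior of each $B_i$. By the claim, for $Q$-almost every $w\notin\mathcal W$, some $\operatorname{int}B_i$ contains no maximizer of $w$.

Write $f_t=F(\sigma_tw_t+z_t\cdot h)$, where $z_t=\Theta(Y_t)$ and $w_t=\Pi Y_t/\sigma_t$. Then $L(\sigma_tw_t)=0$. Consider any deterministic sequence $(z_t,w_t)\to(z,w)$ satisfying this constraint.

- If some $\operatorname{int}B_i$ contains no maximizer of $w$, then by (F2) all limit points of $F(\sigma_tw_t+z_t\cdot h)$ lie outside $O_B$. The values of $G$ tend to zero.
- If $w\in\mathcal W$, then (F2) and the constraint imply that $F(\sigma_tw_t)$ converges to the uniform distribution on the points $x_i(w)$. By (F1), $F(\sigma_tw_t+z_t\cdot h)\to\mu_{x(w),y}$ with $y=D(x(w))z$.

Apply Proposition 3.1(b) with $r$ large, and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). After changing variables from $z$ to $y$, we obtain

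$$\sigma_t^kEG(f_t)\to\int_{\mathcal W}\int_{\mathbb R^k}G(\mu_{x(w),y})\,dy\,\frac{Q(dw)}{|\det D(x(w))|}.$$

This is (5.1) with a finite measure $\rho^B$ on the box $\prod_i\operatorname{int}B_i$.

Applying this formula to functions supported in the intersection of two sets $O_B$ shows that the measures $\rho^B$ agree on overlaps. They therefore define a Radon measure $\rho_k$, whose construction involves only the law of $W$. The sets $O_B$ cover $\mathcal P\setminus\mathcal P_k$, so a partition of unity gives (5.1) for general $G$.

If $x$ is the set of maximizers of $w\in V$, then $w$ is in the support of $Q$. Every function close to $w$ on which $\Theta_\infty$ vanishes has a maximizer close to each $x_i$. Hence $x$ is in the support of $\rho_k$.

For $k=0$, the same density argument shows that $W$ almost surely has a unique maximizer. Then (5.1) follows from (2.4) and (F2), with $\rho_0$ the law of that maximizer. ∎

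**Remark 5.1.** The case $k=0$ is a standard argmax argument; compare Kim and Pollard (1990). It says that at a typical late date the density is close to a point mass. The cases $k\ge1$ describe the exceptional dates. For example, let $d=1$, assume (A), and let $V$ contain all centered polynomials. The expected time spent up to date $T$ in a sufficiently small neighborhood of a given distribution then has the following order.

| Support points | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Expected time | $T$ | $\sqrt T$ | $\log T$ | bounded |

**Remark 5.2.** Suppose $V$ contains the centered quadratics and Assumption (A) holds. The cross-sectional variance of $f_t$ then tends to zero in probability for every $d>1/2$. By Proposition 4.1, it does so almost surely if and only if $d>3/2$. For $d\le3/2$ its upper limit is the largest possible value $1/4$, because $\{0,1\}$ is exposed and independent.

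## 6 Concluding remarks

The Bayes Hilbert space allows a density to carry stochastic trends, and we have determined what those trends imply for the distributions that recur. With a rich attractor space, the answer depends only on the order of integration. The results are asymptotic and do not bear directly on the fit of the model over a given sample.

Two cases remain incomplete. For attractor spaces covered by neither Proposition 4.1(c) nor Proposition 4.2, we have only the inner and outer bounds of Proposition 4.1(a,b). For $d\ge2$ the limit set is determined under the richness condition, but we have not obtained the exact asymptotics (5.1) for $k\ge1$.

## References

Aitchison, J. (1982). The statistical analysis of compositional data. *Journal of the Royal Statistical Society B*, 44.

Beare, B. K. (2017). The Chang-Kim-Park model of cointegrated density-valued time series cannot accommodate a stochastic trend. *Econ Journal Watch*, 14.

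Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chang, Y., Kim, C. S., and Park, J. Y. (2016). Nonstationarity in time series of state densities. *Journal of Econometrics*, 192.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6.

Corwin, I., Hammond, A., Hegde, M., and Matetski, K. (2023). Exceptional times when the KPZ fixed point violates Johansson's conjecture on maximizer uniqueness. *Electronic Journal of Probability*, 28.

Dauvergne, D. (2022). Non-uniqueness times for the maximizer of the KPZ fixed point. arXiv:2202.01700.

Egozcue, J. J., Díaz-Barrero, J. L., and Pawlowsky-Glahn, V. (2006). Hilbert space of probability density functions based on Aitchison geometry. *Acta Mathematica Sinica*, 22.

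Fortune, T., Peligrad, M., and Sang, H. (2021). A local limit theorem for linear random fields. *Journal of Time Series Analysis*, 42.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

Kochen, S. and Stone, C. (1964). A note on the Borel-Cantelli lemma. *Illinois Journal of Mathematics*, 8.

Külske, C. (1997). Metastates in disordered mean-field models: random field and Hopfield models. *Journal of Statistical Physics*, 88.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25.

Seo, W.-K. (2017). Cointegrated density-valued linear processes. arXiv:1710.07792.

Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.

Seo, W.-K. and Beare, B. K. (2019). Cointegrated linear processes in Bayes Hilbert space. *Statistics & Probability Letters*, 147.

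Seo, W.-K., Xu, J., and Shang, H. L. (2026). Local Whittle estimation for distributional time series: a regularization framework in Bayes Hilbert space. arXiv:2611.05765.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix: Coupling lemmas

The first lemma is a crude rate in the central limit theorem, obtained by standard methods.

**Lemma A.1.** *Let $X_j$ be independent copies of $X$, and let $c_j$ be finitely many real weights with $\sum c_j^2=1$. Put $\delta=\max_j|c_j|$. Then $S=\sum c_jX_j$ can be coupled with $W$ so that $E\|S-W\|\le C\delta^{\alpha/18}$.*

*Proof.* Let $I_ng$ be the piecewise linear interpolant of $g$ at $0,1/n,\dots,1$. Then $\|g-I_ng\|\le\sup_{|x-y|\le1/n}|g(x)-g(y)|$.

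Symmetrize $S$ with independent random signs. Conditionally on the $X_j$, the resulting process is sub-Gaussian for the metric $M|x-y|^\alpha$, where $M^2=\sum c_j^2\|X_j\|_\alpha^2$ and $EM\le C$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

$$E\|S-I_nS\|\le Cn^{-\alpha}\sqrt{\log(2n)}\le Cn^{-\alpha/2}.$$

The same bound holds for $W$.

Now let $\phi$ be 1-Lipschitz on Euclidean $\mathbb R^{n+1}$. Convolving it with $N(0,s^2I)$ changes it by at most $s\sqrt{n+1}$, and bounds its third directional derivatives by $Cs^{-2}$. Replace the $X_j$ one at a time by independent copies of $W$. Taylor's formula shows that the expectations of $\phi$ at the grid values of $S$ and of $W$ differ by at most

$$Cs\sqrt n+Cs^{-2}n^{3/2}\sum|c_j|^3\le Cs\sqrt n+Cs^{-2}n^{3/2}\delta.$$

Take $s=\delta^{1/3}$. The norm $\|I_ng\|$ is at most the Euclidean norm of the grid values. By Kantorovich–Rubinstein duality, the 1-Wasserstein distance between $S$ and $W$ in $C(K)$ is therefore at most $C(n^{-\alpha/2}+n^{3/2}\delta^{1/3})$. Choose $n=\lceil\delta^{-1/9}\rceil$. ∎

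The second lemma extracts an approximately Gaussian shift from finitely many innovations. Its coin-tossing device goes back to Mineka (1973).

**Lemma A.2.** *Suppose $d<2$ and Assumption (A) holds. Let $h\in V^k$, $\tau>0$ and $\delta>0$. There is a finite set $J$ of reserved lags such that, on a suitable probability space,*

$$\xi_J=\xi'+\tau\zeta\cdot h+e,\qquad E\min(1,\|e\|)\le\delta,$$

*where $\zeta\sim N(0,I_k)$ is independent of $\xi'$.*

*Proof.* Call $v\in C(K)$ *attainable* if, for every $\eta>0$, there is $p>0$ with the following property. There are finite sets $J$ of reserved lags, with $\min J$ arbitrarily large, and couplings $(\xi,\tilde\xi)$ of two copies of $\xi_J$, such that

$$P(\|\tilde\xi-\xi-v\|<\eta)\ge p.$$

The attainable functions form a closed set. They also form a group, since we may interchange the two copies, or add independent couplings built on disjoint sets of lags.

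We show that every element of $V$ is attainable. Below, $a$ and $b$ denote points in the support of $X$.

- If $d=1$, then $\Psi_j\to N$. Taking $J=\{j\}$ and independent copies shows that $a-b$ is attainable. Assumption (A) gives the claim.
- If $1<d<2$, the increments of $\pi_j$ tend to zero, while its total increase over $[2\cdot4^i,4^{i+1})$ tends to infinity. By (2.3), for any $\theta>0$ there are reserved lags $j<j'$ tending to infinity with $\Psi_{j'}-\Psi_j\to\theta N$. Interchanging the innovations at these two lags shows that $\theta(a-b)$ is attainable. Since $EX=0$, these differences span a dense subspace of $V$.
- If $d<1$, then $\pi_j\to0$, and $\sum\pi_j^2$ diverges over the reserved lags. Choose sets $J$ with $\min J\to\infty$ and $\sum_{j\in J}\pi_j^2\to1$. Lemma A.1 and (2.2) give $\xi_J\to_dW$. As $W$ has support $V$, independent copies give the claim.

Now fix $n$, and put $\theta=2\tau/\sqrt n$ and $\eta=n^{-2}$. For each $l\le k$, take $M$ couplings for $v=\theta h_l$. Choose all $kM$ couplings independent and built on disjoint sets of lags, and let $J$ be the union of these sets. Call a coupling successful if $\|\tilde\xi-\xi-\theta h_l\|<\eta$. For large $M$, the event $A$ that each $l$ has at least $n$ successes has probability at least $1-1/n$.

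For each coupling toss an independent fair coin, and select $\tilde\xi$ on heads and $\xi$ on tails. The selected terms add up to a copy of $\xi_J$.

On $A$, let $Z_l$ be the number of heads among the first $n$ successes for $l$. Let $\xi'$ be the sum obtained by resetting these $kn$ coins to tails, plus $\frac12n\theta\sum_lh_l$. Off $A$, put $\xi'=0$ and draw the $Z_l$ independently from the binomial$(n,1/2)$ law. Then the $Z_l$ are independent binomial$(n,1/2)$ variables, independent of $\xi'$, and on $A$,

$$\Big\|\xi_J-\xi'-\theta\sum_l(Z_l-n/2)h_l\Big\|\le k/n.$$

Using only $Z$ and independent auxiliary randomness, the quantile coupling gives $\zeta\sim N(0,I_k)$ with $\theta(Z_l-n/2)-\tau\zeta_l\to0$ in probability as $n\to\infty$. This $\zeta$ is independent of $\xi'$. Taking $n$ large completes the proof. ∎
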